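\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[top=2cm, bottom=2cm, left=2cm, right=2cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bv}{\bm{v}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{Classifying Kronecker product factorizations with square factors}
\author{Claude}
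\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A square matrix may be a Kronecker product of smaller square matrices in many ways. Voet and De Novellis determined the sizes, length and number of the prime factorizations of a binary matrix that is maximal, meaning that it factors for every divisor of its size. In this article, we describe the factorizations into square matrices of an arbitrary nonzero binary, real or complex square matrix. Every such matrix has a canonical factorization, and each of its left factors is an initial part of that factorization times one matrix from six explicit families. We deduce a classification of the maximal matrices and express the decomposition graph of every nonzero binary matrix through its canonical factorization. When the first and last rows and columns are nonzero, all prime factorizations have the same length and we count them. In contrast, every finite nonempty set of integers greater than one is the set of lengths of the prime factorizations of a binary matrix with two nonzero entries.

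\medskip
\noindent\textbf{Keywords:} Kronecker product, binary matrix, non-unique factorization.
\end{abstract}

\section{Introduction}
The subject of this work is the relation between the different Kronecker factorizations of one matrix. Given a nonzero matrix $A$ of size $n$, binary or not, we ask how the various expressions
\begin{equation}
\label{eq: factorization}
A = A_1 \otimes A_2 \otimes \dots \otimes A_\ell
\end{equation}
with square factors $A_i$ of sizes $n_i>1$ can differ from each other. The order of the rows and columns is fixed, which sets the question apart from the factorization of graphs up to isomorphism \cite{hammack2011handbook}.

For two factors of prescribed sizes, Van Loan and Pitsianis \cite{van1993approximation} reduced \eqref{eq: factorization} to a rank one condition. Cai, Chen and Xiao \cite{cai2022kopa} later proposed a statistical criterion for selecting the sizes. The closest work to the present one is that of Voet and De Novellis \cite{voet2025identifying}. They showed that all factorizations of a binary matrix can be assembled from those of length $2$, which they find by testing each divisor of $n$, and they recorded the outcome in a decomposition graph. Their structure theorem \cite[Theorem 3.15]{voet2025identifying} concerns the \emph{maximal} matrices, which pass every test. If $n=\prod_j p_j^{k_j}$, it states that the prime factorizations of a maximal matrix have factors of prime size, and that their length and their number are
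\begin{equation}
\label{eq: omega}
\Omega(n)=\sum_j k_j \qquad \text{and} \qquad M(n)=\frac{\Omega(n)!}{\prod_j k_j!}.
\end{equation}
The theorem does not say which matrices are maximal, and it does not cover the other matrices. An example in \cite{voet2025identifying} with prime factorizations of lengths $2$ and $3$ shows that those may behave quite differently.

Similar questions have been answered for other products. Ritt \cite{ritt1922prime} proved that the decomposition of a complex polynomial under composition is unique up to exchanges within explicit families, and Engstrom \cite{engstrom1941polynomial} reduced the comparison of two decompositions to the case of coprime degrees. We borrow this plan, although not the proofs. The block product of Jacobs and Keane \cite{keane1968generalized} is, in multiplicative notation, the Kronecker product of vectors with entries $\pm1$. Hoit \cite{hoit2004arithmetic} obtained a unique factorization theorem and commutation conditions for its extension to larger alphabets. Zero entries do not occur in that setting. They are the main difficulty for sparse matrices, where even the length of a prime factorization is not determined.

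In this article, we remove the maximality assumption. Our main result, Theorem \ref{th: main}, attaches a canonical factorization $A=Z_1\otimes\dots\otimes Z_r$ to every nonzero complex square matrix and shows that all square left factors of $A$ have the form
\begin{equation*}
Z_1\otimes\dots\otimes Z_i\otimes T,
\end{equation*}
where $T$ belongs to one of six explicit families. If $A$ is binary, then the ones of $T$ fill a single position, a column, a row, the whole matrix, the diagonal or the antidiagonal. From this result we deduce a classification of the maximal matrices of every size (Theorem \ref{th: maximal}). We also show that $\Omega(n)\leq\log_2 n$ tests suffice for deciding maximality.

The article is organized as follows. Section \ref{se: problem} fixes the notation and introduces the six families. Section \ref{se: decomposable} compares two factorizations of length $2$ and then proves the two theorems above. In Section \ref{se: graph}, we describe the decomposition graph of a nonzero binary matrix by $O(\log n)$ integers. Section \ref{se: applications} turns to prime factorizations. We first find their sizes, length and number for a class containing all matrices with nonzero first and last rows and columns. We then show that, outside this class, their lengths may form any finite nonempty subset of $\{2,3,\dots\}$. Section \ref{se: conclusion} concludes.

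\section{Problem description}
\label{se: problem}
Throughout, $A$ is a nonzero complex matrix of size $n$, and rows and columns are numbered from $0$. For a divisor $d$ of $n$, the sets $\{kd,\dots,kd+d-1\}$ are called \emph{$d$-intervals}, and a submatrix indexed by two $d$-intervals is a \emph{$d$-block}. Thus, $A=X\otimes Y$ with $Y$ of size $d$ if and only if the nonzero $d$-blocks of $A$ are proportional. The factors are then unique up to scaling, and we do not distinguish factorizations that differ only by scaling. If $A$ is real or binary, taking a nonzero block for $Y$ makes both factors real or binary. Working over $\C$ therefore creates no additional factorizations.

\begin{definition}[Left indices]
If $A=X\otimes Y$ with $X$ of size $l$ and $Y$ of size $d=n/l$, we call $l$ a \emph{left index}, $X_l=X$ a \emph{left factor} and $Y_d=Y$ a \emph{right factor} of $A$. The set of left indices, including $1$ and $n$, is denoted $\cL(A)$. The matrix is \emph{prime} if $n>1$ and $\cL(A)=\{1,n\}$, and \emph{maximal} if $\cL(A)$ contains all divisors of $n$. A factorization \eqref{eq: factorization} has \emph{length} $\ell\geq1$ and is \emph{prime} if all its factors are.
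\end{definition}

The subscripts of $X$ and $Y$ always denote sizes. The same terminology applies to nonzero vectors, with vector factors. The following lemma restates \cite[Lemma 3.8, Remark 3.9 and Corollaries 3.11 and 3.14]{voet2025identifying}, and we include its short proof.

\begin{lemma}
\label{lem: chains}
If $A=X\otimes Y$ with $X$ of size $l$, then
\begin{equation*}
\cL(X)=\{k\in\cL(A) \colon k\mid l\}, \qquad l\cdot\cL(Y)=\{k\in\cL(A) \colon l\mid k\}.
\end{equation*}
The factorizations of $A$ correspond to the strictly increasing chains $1=l_0\mid l_1\mid\dots\mid l_\ell=n$ in $\cL(A)$, with $n_i=l_i/l_{i-1}$. The prime factorizations correspond to the chains that cannot be refined.
\end{lemma}
\begin{proof}
Suppose that $U\otimes V=U'\otimes V'\neq0$, where the size of $U'$ is $p$ times that of $U$. Comparing the blocks at a nonzero entry of $U$ gives $V=P\otimes V'$ with $P$ of size $p$, and hence $U'=U\otimes P$. This observation and associativity give both formulas. The other statements follow by induction on the length.
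\end{proof}

Nested left indices are thus well understood. To deal with the others, we need a few special matrices. Let $\be_i$ be the $i$th coordinate vector, let $K_n$ be the matrix with ones on the antidiagonal and zeros elsewhere, and set
\begin{equation*}
\bg_n(\lambda)=(1,\lambda,\dots,\lambda^{n-1})^T, \qquad \lambda\neq0.
\end{equation*}

\begin{definition}[Elementary matrix]
A matrix of size $n$ is \emph{elementary} if it is a nonzero multiple of one of the following:
\begin{align*}
&\text{type 1: } \be_i\be_j^T, & &\text{type 2: } \bg_n(\lambda)\be_j^T, & &\text{type 3: } \be_i\bg_n(\mu)^T,\\
&\text{type 4: } \bg_n(\lambda)\bg_n(\mu)^T, & &\text{type 5: } \diag(\bg_n(\lambda)), & &\text{type 6: } \diag(\bg_n(\lambda))K_n.
\end{align*}
The nonzero numbers $\lambda$ and $\mu$, where present, are its \emph{ratios}.
\end{definition}

Every nonzero matrix of size $1$ is elementary. For $n\geq2$, the type and the ratios are determined by the matrix, and the ratios of a binary matrix equal $1$. The transpose of an elementary matrix is elementary.

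\begin{lemma}
\label{lem: elementary}
Elementary matrices are maximal and all their factors are elementary. Moreover, if $U,V,W$ have sizes at least $2$ and both $U\otimes V$ and $V\otimes W$ are elementary, then so is $U\otimes V\otimes W$.
\end{lemma}
\begin{proof}
For factors of sizes $k$ and $l$, we have
\begin{equation*}
\bg_{kl}(\lambda)=\bg_k(\lambda^l)\otimes\bg_l(\lambda), \qquad \be_{il+j}=\be_i\otimes\be_j, \qquad K_{kl}=K_k\otimes K_l.
\end{equation*}
These identities prove the first statement. For $k,l\geq2$, they also show that a product is elementary exactly when its two factors are elementary of the same type and the ratios of the left factor are the $l$th powers of those of the right factor. The product then has the type and the ratios of its right factor. In particular, $U\otimes V$ has the type and the ratios of $V$, so the criterion for $V\otimes W$ implies the one for $(U\otimes V)\otimes W$.
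\end{proof}

Finally, we encode a matrix by the polynomial
\begin{equation*}
A(x,y)=\sum_{i,j}a_{ij}x^iy^j=\sum_i A[i](y)\,x^i,
\end{equation*}
so that $A[i](y)$ represents the $i$th row. If $Y$ has size $d$, then $A=X\otimes Y$ reads $A(x,y)=X(x^d,y^d)Y(x,y)$.

\section{Decomposable matrices}
\label{se: decomposable}
We begin by comparing two factorizations of length $2$. The first lemma reduces the comparison to the case of coprime left indices.

\begin{lemma}
\label{lem: gcd}
The set $\cL(A)$ is closed under greatest common divisors. Equivalently, if $A$ has right factors of sizes $a$ and $b$, then it has a right factor of size $m=\lcm(a,b)$.
\end{lemma}
\begin{proof}
Let $B$ and $B'$ be nonzero $m$-blocks of $A$. We may write $B=U\otimes Y_a=V\otimes Y_b$ and $B'=U'\otimes Y_a=V'\otimes Y_b$. The rational function
\begin{equation*}
R(x,y)=\frac{B(x,y)}{B'(x,y)}=\frac{U(x^a,y^a)}{U'(x^a,y^a)}=\frac{V(x^b,y^b)}{V'(x^b,y^b)}
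\end{equation*}
satisfies $R(\zeta x,y)=R(x,y)$ whenever $\zeta^a=1$ or $\zeta^b=1$, and hence whenever $\zeta^m=1$. Consequently, the polynomial $B(t,y)-R(x,y)B'(t,y)$ in the variable $t$ has the $m$ distinct roots $\zeta x$ in $\C(x,y)$. Its degree is less than $m$, so it is zero and $R$ does not depend on $x$. By symmetry, $R$ does not depend on $y$. The two blocks are therefore proportional.
\end{proof}

Since every divisor of $n$ is a least common multiple of prime powers, we already obtain a short test for maximality.

\begin{corollary}
\label{cor: test}
The matrix $A$ is maximal if and only if it has a right factor of size $d$ for each of the $\Omega(n)$ prime powers $d>1$ dividing $n$.
\end{corollary}

The coprime case rests on a statement about polynomials in one variable, which we prove by counting roots.

\begin{lemma}
\label{lem: roots}
Let $\mathbb{F}$ be a field of characteristic zero and let $1<p<q$ be coprime integers. Suppose that
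\begin{equation*}
f(x)=G(x^q)\varphi(x)=H(x^p)\psi(x)\neq0
\end{equation*}
in $\mathbb{F}[x]$, where $\deg G,\deg\psi<p$ and $\deg H,\deg\varphi<q$. If $G$ has at least two nonzero coefficients, then $f(x)=c\sum_{i=0}^{pq-1}(\rho x)^i$ for some nonzero $c,\rho\in\mathbb{F}$.
\end{lemma}
\begin{proof}
In an algebraic closure of $\mathbb{F}$, choose $z\neq0$ with $G(z^q)=0$ and set
\begin{equation*}
Z=\{w \colon w^{pq}=z^{pq}\}, \qquad P=\{s \colon s^p=z^{pq}\}, \qquad Q=\{t \colon t^q=z^{pq}\}.
\end{equation*}
These sets have $pq$, $p$ and $q$ elements. Since $p$ and $q$ are coprime, the map $w\mapsto(w^q,w^p)$ from $Z$ to $P\times Q$ is injective, and hence bijective. Let $u$ be the number of elements of $P$ where $G$ vanishes and let $v$ be the number of elements of $Q$ where $H$ does not vanish. Then $1\leq u\leq p-1$ and $v\geq1$. If $G(w^q)=0\neq H(w^p)$, then $\psi(w)=0$. If $H(w^p)=0\neq G(w^q)$, then $\varphi(w)=0$. Therefore,
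\begin{equation}
\label{eq: counts}
uv\leq p-1, \qquad (p-u)(q-v)\leq q-1.
\end{equation}
Assume that $u\leq p-2$, so that $p\geq3$. The second inequality gives $2v\geq q+1>p$, and the first then gives $u=1$ and $v\leq p-1$. But in that case
\begin{equation*}
(p-u)(q-v)\geq(p-1)(q-p+1)=q-1+(p-2)(q-p)>q-1,
\end{equation*}
contradicting \eqref{eq: counts}. Hence $u=p-1$ and $v=1$. It follows that $f$ vanishes on all of $Z$ except possibly at one point $w_0$. As $\deg f\leq pq-1$, the polynomial $f$ is a constant multiple of $(x^{pq}-w_0^{pq})/(x-w_0)$. This is the stated form with $\rho=1/w_0$, and the first two coefficients of $f$ show that $c,\rho\in\mathbb{F}$.
\end{proof}

We pass to matrices by regarding their rows as elements of the field $\C(y)$.

\begin{lemma}
\label{lem: rows}
Let $1<p<q$ be coprime elements of $\cL(A)$ and let $g=n/(pq)$. If $X_p$ has at least two nonzero rows, then one of the following holds:
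\begin{enumerate}[label=(\roman*),noitemsep]
\item $A=\bg_{pq}(\lambda)\otimes B$ for some $\lambda\neq0$ and some $g\times n$ matrix $B$;
\item $A=D\otimes B$, where $D$ is elementary of size $pq$ and of type 5 or 6, and $B$ has size $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\leq r<g$, consider the following polynomials over $\C(y)$:
\begin{equation*}
f_r(x)=\sum_{i<pq}A[gi+r](y)\,x^i, \qquad G(x)=\sum_{i<p}X_p[i](y^{qg})\,x^i, \qquad H(x)=\sum_{i<q}X_q[i](y^{pg})\,x^i.
\end{equation*}
If $i=qi_1+i_2$ with $0\leq i_2<q$, the factorization $A=X_p\otimes Y_{qg}$ gives
\begin{equation*}
A[gi+r](y)=X_p[i_1](y^{qg})\,Y_{qg}[gi_2+r](y).
\end{equation*}
Thus $f_r(x)=G(x^q)\varphi_r(x)$ with $\deg\varphi_r<q$. Likewise, $f_r(x)=H(x^p)\psi_r(x)$ with $\deg\psi_r<p$. By Lemma \ref{lem: roots}, the $pq$ coefficients of each nonzero $f_r$ form a geometric progression with a nonzero ratio $\rho_r\in\C(y)$. Reading off the coefficients of $x^{qi}$ and $x^{pi}$, we see that the coefficients of $G$ and $H$ form geometric progressions with ratios $\rho_r^q$ and $\rho_r^p$. Since $p$ and $q$ are coprime, $\rho=\rho_r$ does not depend on $r$. Hence
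\begin{equation}
\label{eq: recurrence}
A[gi+r](y)=\rho(y)^iA[r](y), \qquad 0\leq i<pq, \quad 0\leq r<g,
\end{equation}
which also holds when $f_r=0$.

It remains to find $\rho$. The progression formed by the coefficients of $G$ shows that the rational function $\sigma=X_p[1]/X_p[0]$ satisfies
\begin{equation*}
\sigma(y^{qg})=\rho(y)^q, \qquad \sigma^{p-1}=X_p[p-1]/X_p[0].
\end{equation*}
The last quotient has degree at most $p-1$ as a rational function, so $\sigma$ has degree at most $1$. All zeros and poles of $\sigma(y^{qg})$ in $\C\setminus\{0\}$ are therefore simple. Since this function is a $q$th power, it has none. Thus $\sigma(t)$ is a constant multiple of $t^\varepsilon$ with $\varepsilon\in\{0,1,-1\}$, and $\rho(y)=\lambda y^{\varepsilon g}$ with $\lambda\neq0$.

If $\varepsilon=0$, then \eqref{eq: recurrence} is (i). Otherwise, we take $i=pq-1$ in \eqref{eq: recurrence}, whose left-hand side is a polynomial of degree less than $n$. For $\varepsilon=1$, this forces $\deg A[r]<g$ for all $r<g$, and \eqref{eq: recurrence} gives (ii) with type 5. For $\varepsilon=-1$, it forces $y^{n-g}$ to divide $A[r]$ for all $r<g$, and we obtain (ii) with type 6.
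\end{proof}

\begin{corollary}
\label{cor: coprime}
If $1<p<q$ are coprime elements of $\cL(A)$, then $X_p$ is elementary. If in addition $X_p$ has at least two nonzero rows and at least two nonzero columns, then $pq\in\cL(A)$ and $X_{pq}$ is elementary.
\end{corollary}
\begin{proof}
If $A$ or $A^T$ has the form (ii) of Lemma \ref{lem: rows}, both claims follow from Lemma \ref{lem: elementary}. Assume that neither has. Then either $X_p$ has a single nonzero row, or $A$ has the form (i), in which case each row of $X_p$ is $\lambda^q$ times the preceding one. So $X_p$ has rank one, and its column space is spanned by some $\be_i$ or by $\bg_p(\lambda^q)$. The same argument for $A^T$ describes its row space, and $X_p$ is elementary. Under the additional hypothesis, both $A$ and $A^T$ have the form (i), say with ratios $\lambda$ and $\mu$. The $g$-block in position $(i,j)$ is then $\lambda^i\mu^j$ times the one in position $(0,0)$, so $A$ has the left factor $\bg_{pq}(\lambda)\bg_{pq}(\mu)^T$.
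\end{proof}

Corollary \ref{cor: coprime} treats one pair of left indices at a time. The next lemma lets us combine the information coming from all pairs.

\begin{lemma}
\label{lem: merging}
If two right factors $Y_a$ and $Y_b$ of $A$ are elementary, then so is $Y_m$, where $m=\lcm(a,b)$.
\end{lemma}
\begin{proof}
By Lemmas \ref{lem: gcd} and \ref{lem: chains}, $Y_m$ exists and has $Y_a$ and $Y_b$ as right factors. We may thus assume that $A=Y_m$ and $a,b\geq2$. Let $(i,j)$ be the position of the first nonzero entry in the first nonzero row of $A$, and let $d\in\{a,b\}$. Depending on the type of $Y_d$, every nonzero position $(r,s)$ of $A$ satisfies the following conditions modulo $d$:
\begin{equation}
\label{eq: congruences}
\begin{array}{c|c|c|c|c|c|c}
\text{type} & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
\text{condition} & r\equiv i,\ s\equiv j & s\equiv j & r\equiv i & \text{none} & r\equiv s & r+s\equiv-1
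\end{array}
\end{equation}
We first recover the type and the ratios of $Y_d$ from the neighbors of $a_{ij}$, counting entries outside $A$ as zero.
\begin{itemize}[noitemsep]
\item The entry $a_{i+1,j}$ equals $\lambda a_{ij}$ for types 2 and 4, and is zero otherwise.
\item The entry $a_{i,j+1}$ equals $\mu a_{ij}$ for types 3 and 4, and is zero otherwise.
\item The entry $a_{i+1,j-1}$ equals $\lambda a_{ij}$ for type 6 and is zero for type 1. It is also zero for type 5, because a nonzero $d$-block to the left of $(i,j)$ would contain an earlier nonzero entry of row $i$.
\item The entry $a_{i+1,j+1}$ equals $\lambda a_{ij}$ for type 5 and is zero for type 1.
\end{itemize}
These rules separate the six types and do not involve $d$. Hence $Y_a$ and $Y_b$ have the same type and the same ratios.

The relevant condition in \eqref{eq: congruences} now holds modulo $a$ and modulo $b$, and thus modulo $m$. Except for type 4, it confines the nonzero entries of $A$ to one position, one column, one row, the diagonal or the antidiagonal. Any $r$ with $0<r<m$ fails to be divisible by some $d\in\{a,b\}$. The indices $r-1$ and $r$ then lie in a common $d$-interval, and so do $m-r-1$ and $m-r$. Therefore, any two consecutive entries of a column, a row, the diagonal or the antidiagonal lie in a common $a$-block or in a common $b$-block. That block is a multiple of $Y_a$ or $Y_b$. In each direction prescribed by the type, consecutive entries of $A$ are consequently related by the common ratio, and $A$ is elementary.
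\end{proof}

We can now describe all left factors simultaneously. For $l\in\cL(A)$, set
\begin{equation*}
l^*=\gcd\{k\in\cL(A) \colon k\geq l\}.
\end{equation*}
This number divides $l$ and belongs to $\cL(A)$ by Lemma \ref{lem: gcd}. If $k\leq l$, then $k^*$ divides $l^*$. The distinct values of $l^*$ therefore form a chain
\begin{equation}
\label{eq: chain}
1=s_0\mid s_1\mid\dots\mid s_r=n, \qquad r\leq\Omega(n).
\end{equation}

\begin{definition}[Canonical factorization]
The factorization $A=Z_1\otimes\dots\otimes Z_r$ corresponding to the chain \eqref{eq: chain} is called \emph{canonical}.
\end{definition}

\begin{theorem}
\label{th: main}
Let $A$ be a nonzero complex matrix of size $n>1$, with canonical factorization $Z_1\otimes\dots\otimes Z_r$. For every $l\in\cL(A)$, there is an elementary matrix $T$ such that
\begin{equation}
\label{eq: main}
X_l=X_{l^*}\otimes T.
\end{equation}
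Consequently, the left factors of $A$ are exactly the matrices $Z_1\otimes\dots\otimes Z_i\otimes T$, where $0\leq i\leq r$ and $T$ is an elementary left factor, possibly of size $1$, of $Z_{i+1}\otimes\dots\otimes Z_r$.
\end{theorem}
\begin{proof}
Let $k\in\cL(A)$ with $k\geq l$, and set $g=\gcd(k,l)$. By Lemmas \ref{lem: gcd} and \ref{lem: chains}, $A=X_g\otimes Y_{n/g}$, and $l/g$ and $k/g$ are coprime left indices of $Y_{n/g}$. Let $T_k$ be the left factor of $Y_{n/g}$ of size $l/g$, so that $X_l=X_g\otimes T_k$. Either $l/g=1$, or $1<l/g<k/g$ and Corollary \ref{cor: coprime} applies. In both cases, $T_k$ is elementary.

Thus $X_l$ has an elementary right factor of size $l/\gcd(k,l)$ for every left index $k\geq l$. The least common multiple of these sizes is $l/l^*$. Applying Lemma \ref{lem: merging} repeatedly to $X_l$ shows that its right factor of size $l/l^*$ is elementary, which is \eqref{eq: main}. If $l^*=s_i$, then $X_{l^*}=Z_1\otimes\dots\otimes Z_i$, and the uniqueness of right factors gives $Z_{i+1}\otimes\dots\otimes Z_r=T\otimes Y_{n/l}$. Conversely, every matrix of the stated form is a left factor by associativity.
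\end{proof}

\begin{remark}
The canonical factors need not be prime, but the last statement of Theorem \ref{th: main} remains true for any prime factorization refining the canonical one. None of the six types can be omitted from it, whichever factorization is used. Indeed, an elementary matrix of size $6$ has left factors of its own type of sizes $2$ and $3$, and no chain contains both indices.
\end{remark}

\begin{example}
The matrix $A=(\be_0+\be_3)\be_0^T$ of size $12$ from \cite[Example 2.6]{voet2025identifying} has $\cL(A)=\{1,2,3,4,12\}$. Its chain \eqref{eq: chain} is $1\mid4\mid12$, with $Z_1=(\be_0+\be_1)\be_0^T$ and $Z_2=\be_0\be_0^T$. The remaining left factors $X_2$ and $X_3$ are of type 1. Note that $\cL(A)$ is not closed under least common multiples. The pair $(p,q)=(3,4)$ also shows that $X_q$ need not be elementary in Corollary \ref{cor: coprime}.
\end{example}

We now use Theorem \ref{th: main} to find the maximal matrices. The answer depends on how the divisors of $n$ are ordered.

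\begin{definition}[Closed divisor]
A divisor $c$ of $n$ is \emph{closed} if every smaller divisor of $n$ divides $c$. The closed divisors form a chain, denoted $1=c_0\mid c_1\mid\dots\mid c_t=n$.
\end{definition}

For instance, the closed divisors of $12$ are $1,2,12$ and those of $42$ are $1,2,6,42$. All divisors of a prime power are closed.

\begin{theorem}
\label{th: maximal}
A nonzero complex matrix $A$ of size $n$ is maximal if and only if, for some $0\leq j\leq t$,
\begin{equation}
\label{eq: maximal}
A=W_t\otimes\dots\otimes W_{j+1}\otimes S,
\end{equation}
where $W_i$ has size $c_i/c_{i-1}$, $S$ has size $c_j$, and the following conditions hold.
\begin{enumerate}[noitemsep]
\item Either $S$ is elementary of type 5 or 6, or it equals $\bg_{c_j}(\lambda)\bv^T$ or $\bv\bg_{c_j}(\lambda)^T$ for a maximal vector $\bv$.
\item For every $i>j$ and every divisor $d$ of $n$ with $c_{i-1}<d<c_i$, the matrix $W_i\otimes\dots\otimes W_{j+1}\otimes S$ has a single nonzero $d$-block.
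\end{enumerate}
A nonzero vector of length $n$ is maximal if and only if it has the form \eqref{eq: maximal} with vector factors, where $S$ is a multiple of some $\bg_{c_j}(\lambda)$ and condition 2 holds with $d$-intervals in place of $d$-blocks.
\end{theorem}
\begin{proof}
Assume that the conditions hold. The matrix $S$ is maximal, either by Lemma \ref{lem: elementary} or because an outer product of two maximal vectors is maximal. Every divisor $d\leq c_j$ of $n$ divides $c_j$ and is thus the size of a right factor of $A$. The closed divisors above $c_j$ are such sizes by \eqref{eq: maximal}, and all remaining divisors by condition 2. Hence $A$ is maximal.

Conversely, let $A$ be maximal. All its factors are maximal by Lemma \ref{lem: chains}. For $d\mid n$, let $\hat d$ be the least common multiple of the divisors of $n$ not exceeding $d$, so that $d$ is closed exactly when $\hat d=d$. Since $(n/d)^*=n/\hat d$, Theorem \ref{th: main} gives
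\begin{equation}
\label{eq: hat}
Y_{\hat d}=T_d\otimes Y_d \qquad \text{with $T_d$ elementary}.
\end{equation}
Call a matrix \emph{full} if it has one of the forms in condition 1, where $\bv$ may be any nonzero vector. This property is preserved by transposition, and $Y_1$ has it. Let $c$ be the largest divisor of $n$ for which $Y_c$ is full.

Firstly, we show that $T_d$ has a single nonzero entry for all $d\geq c$. Suppose that it has more. Then $d$ is not closed, so $N=\hat d>d$ has two divisors neither of which divides the other. We may thus write $N=pq$ with coprime $1<p<q$. After transposing if necessary, the first and last rows of $T_d$ are nonzero. By \eqref{eq: hat}, $Y_N$ has two nonzero rows at distance $N-d\geq N/2\geq q$. They lie in different $q$-intervals, so the left factor of $Y_N$ of size $p$ has at least two nonzero rows. Lemma \ref{lem: rows} with $g=1$ shows that $Y_N$ is full, contradicting $N>c$.

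Secondly, we show that $c$ is closed. After transposing if necessary, $Y_c$ has no zero row. By the first step, the indices of the nonzero rows of $Y_{\hat c}$ form an interval $J$ of length $c$. Let $d<c$ be a divisor of $n$. Then $d\mid\hat c$ and $Y_d$ is a right factor of $Y_{\hat c}$. Hence all nonempty intersections of $J$ with $d$-intervals give the same set of residues modulo $d$. There are at least two such intersections. The first is a final segment of its $d$-interval and the last is an initial segment, so the common set contains all residues. Thus $J$ is a union of $d$-intervals and $d\mid c$.

Finally, write $c=c_j$, set $S=Y_c$ and define $W_i$ by $Y_{c_i}=W_i\otimes Y_{c_{i-1}}$ for $i>j$. The matrix $S$ is full and maximal. Nonzero rows and columns of a maximal matrix are maximal vectors, so condition 1 holds. Let $i>j$ and let $d$ be a divisor of $n$ with $c_{i-1}<d<c_i$. Iterating $d\mapsto\hat d$ produces divisors of $c_i$ that increase until they reach a closed divisor, necessarily $c_i$. By \eqref{eq: hat} and the first step, $Y_{c_i}=E\otimes Y_d$, where $E$ has a single nonzero entry. This is condition 2.

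For vectors, sufficiency is proved in the same way. For necessity, apply the matrix statement to the maximal matrix $\bv\be_0^T$. Its factors have the form $\bm w\be_0^T$, where $\bm w$ is the corresponding factor of $\bv$, and such a matrix is full only if $\bm w$ is a multiple of some $\bg(\lambda)$.
\end{proof}

The matrices $W_i$ are constrained only by condition 2, which depends solely on the positions of the first and last nonzero rows and columns. Theorem \ref{th: maximal} therefore lists the matrices to which \cite[Theorem 3.15]{voet2025identifying} applies.

\begin{example}
Let us count the nonzero maximal binary matrices of size $6$, whose closed divisors are $1,2,6$. There are $11$ maximal binary vectors. Their supports are the six singletons, $\{0,1\}$, $\{0,2\}$, $\{3,5\}$, $\{4,5\}$ and the whole index set. Writing $\bm1$ for the vector of ones, the case $j=2$ yields $I_6$, $K_6$ and $21$ matrices $\bm1\bv^T$ or $\bv\bm1^T$. The cases $j\leq1$ yield the products $X_3\otimes Y_2$ supported in one of the four $3$-blocks. For the upper left block, $X_3$ is one of the $15$ nonzero patterns on $\{0,1\}^2$. If it meets row $1$, then $Y_2$ must be supported in row $0$, and likewise for columns. This leaves $15+2\cdot3+2\cdot3+10=37$ products, and the other blocks are symmetric. The total is $23+4\cdot37=171$.
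\end{example}

\section{The decomposition graph}
\label{se: graph}
The decomposition graph of \cite{voet2025identifying} has vertex set $\cL(A)\setminus\{1,n\}$ and one path for each prime factorization. By Lemma \ref{lem: chains}, it is determined by $\cL(A)$. Let $\cE(R)$ denote the set of sizes of the elementary left factors of a matrix $R$. Theorem \ref{th: main} states that
\begin{equation}
\label{eq: graph}
\cL(A)=\{n\}\cup\bigcup_{i=0}^{r-1}s_i\cdot\cE(R_i), \qquad R_i=Z_{i+1}\otimes\dots\otimes Z_r.
\end{equation}
For binary matrices, the sets $\cE(R_i)$ have a simple description. Given a nonzero binary matrix $R$ of size $N$, we define six sets of divisors $k$ of $N$:
\begin{itemize}[noitemsep]
\item $k\in\cS_{\mathrm{row}}$ if the first and last nonzero rows of $R$ lie in the same $(N/k)$-interval;
\item $k\in\cP_{\mathrm{row}}$ if $R$ is invariant under the cyclic shift of its rows by $N/k$;
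\item $\cS_{\mathrm{col}}$ and $\cP_{\mathrm{col}}$ are defined in the same way for columns;
\item $k\in\cP_I$ if $I_k$ is a left factor of $R$, and $k\in\cP_K$ if $K_k$ is.
\end{itemize}

\begin{lemma}
\label{lem: explicit}
Each of $\cP_{\mathrm{row}}$, $\cP_{\mathrm{col}}$, $\cP_I$ and $\cP_K$ is the set of divisors of its largest element, and
\begin{equation*}
\cE(R)=\big((\cS_{\mathrm{row}}\cup\cP_{\mathrm{row}})\cap(\cS_{\mathrm{col}}\cup\cP_{\mathrm{col}})\big)\cup\cP_I\cup\cP_K.
\end{equation*}
\end{lemma}
\begin{proof}
We have $k\in\cS_{\mathrm{row}}\cup\cP_{\mathrm{row}}$ exactly when $R=\bm u\otimes B$ for a rectangular matrix $B$, where $\bm u$ has length $k$ and is either some $\be_i$ or $\bm1$. The analogous statement holds for columns, with a vector $\bv$. If both hold and $u_{i_0}=v_{j_0}=1$, then the $(N/k)$-block in position $(i,j)$ is $u_iv_j$ times the one in position $(i_0,j_0)$, so $\bm u\bv^T$ is a left factor. The converse is immediate. The intersection thus accounts for types 1 to 4, while $\cP_I$ and $\cP_K$ account for types 5 and 6.

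The four sets $\cP$ are closed under taking divisors, so it remains to consider least common multiples. For $\cP_{\mathrm{row}}$ and $\cP_{\mathrm{col}}$, it suffices to note that the shifts fixing $R$ form a group. Let $k,k'\in\cP_I$ with $k\geq2$, and set $d=N/k$, $d'=N/k'$ and $g=\gcd(d,d')$. The matrix $R$ is invariant under the simultaneous cyclic shift of rows and columns by $d$ and by $d'$, and hence by $g$. Suppose that a nonzero position $(i,j)$ satisfies $\min(i,j)<h\leq\max(i,j)$ for a multiple $h$ of $g$. Since $|i-j|<d$, shifting by $-h$ gives a nonzero position with one index in the first $d$-interval and the other in the last. This contradicts $k\in\cP_I$. Thus only the diagonal $g$-blocks are nonzero, and they are equal by shift invariance. Hence $\lcm(k,k')=N/g\in\cP_I$. The claim for $\cP_K$ follows by considering $RK_N$.
\end{proof}

Combining this lemma with \eqref{eq: graph} gives a short description of the graph, even though $\cL(A)$ may have $2^{\Omega(n)}$ elements.

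\begin{corollary}
\label{cor: graph}
The decomposition graph of a nonzero binary matrix of size $n>1$ is determined, through \eqref{eq: graph} and Lemma \ref{lem: explicit}, by $n$ and $9r\leq9\log_2n$ integers. For each $i<r$, these are $s_i$, the largest elements of the four sets $\cP$ of $R_i$, and the indices of the first and last nonzero rows and columns of $R_i$.
\end{corollary}

\begin{example}
The matrix of size $36$ in \cite[Example 3.17]{voet2025identifying} is $\bm1\bv^T$, where $\bv$ has support $\{0,2,12,14\}$. Its chain \eqref{eq: chain} is $1\mid3\mid6\mid18\mid36$. The nonzero columns of $R_0,\dots,R_3$ are indexed by $\{0,2,12,14\}$, $\{0,2\}$, $\{0,2\}$ and $\{0\}$. In each case $\cE(R_i)=\cS_{\mathrm{col}}$, and \eqref{eq: graph} reads
\begin{equation*}
\cL(A)=\{1,2\}\cup3\cdot\{1,2,3,4\}\cup6\cdot\{1,2\}\cup18\cdot\{1,2\}.
\end{equation*}
Only the divisor $4$ is missing, as observed in \cite{voet2025identifying}.
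\end{example}

\section{Applications}
\label{se: applications}
\subsection{Counting prime factorizations}
Elementary matrices of types 1, 2 and 3 have a single nonzero row or column. In the absence of such factors, there are closed formulas in the style of \eqref{eq: omega}.

\begin{definition}[Nondegenerate matrix]
A matrix of size $n>1$ is \emph{nondegenerate} if every factor of every factorization \eqref{eq: factorization}, including the one of length $1$, has at least two nonzero rows and at least two nonzero columns.
\end{definition}

If the first and last rows and columns of a matrix are nonzero, then the same is true of its factors, so the matrix is nondegenerate. The next theorem may be viewed as a matrix counterpart of the result of Hoit \cite{hoit2004arithmetic} on blocks.

\begin{theorem}
\label{th: count}
A nondegenerate matrix $A$ has a factorization $B_1\otimes\dots\otimes B_h$, with each $B_i$ prime or elementary, such that the prime factorizations of $A$ are exactly the concatenations of prime factorizations of $B_1,\dots,B_h$. Let $b_i$ be the size of $B_i$ and let $\mathcal I$ be the set of $i$ for which $B_i$ is elementary. Then:
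\begin{enumerate}[noitemsep]
\item Up to order, the sizes in any prime factorization are the $b_i$ with $i\notin\mathcal I$, together with the prime divisors of the $b_i$ with $i\in\mathcal I$, counted with multiplicity.
\item Every prime factorization has length $h-|\mathcal I|+\sum_{i\in\mathcal I}\Omega(b_i)$.
\item The number of prime factorizations is $\prod_{i\in\mathcal I}M(b_i)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $A$ has elementary left factors of size greater than $1$, let $B_1=X_b$ be the largest of them. Otherwise, let $B_1=X_b$ be the smallest left factor of size greater than $1$, which is prime. In either case, no elementary left factor is larger than $B_1$.

Suppose that some $l\in\cL(A)$ is neither a divisor nor a multiple of $b$, and set $g=\gcd(b,l)$. Then $b/g$ and $l/g$ are coprime left indices of $Y_{n/g}$, both greater than $1$. Since $A$ is nondegenerate, the second part of Corollary \ref{cor: coprime} applies. It gives an elementary left factor $V\otimes W$ of $Y_{n/g}$, where $V$ has size $b/g$ and $W$ has size $l/g$. In particular, $B_1=X_g\otimes V$. If $g=1$, then $V\otimes W$ is an elementary left factor of $A$ larger than $B_1$. If $g>1$, then $B_1$ is not prime and must be elementary, so $X_g\otimes V\otimes W$ is elementary by Lemma \ref{lem: elementary}. Both cases contradict the choice of $B_1$.

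Hence $b$ belongs to every chain in $\cL(A)$ that cannot be refined. If $b<n$, then $Y_{n/b}$ is nondegenerate, and the first assertion follows from Lemma \ref{lem: chains} by induction on $n$. An elementary $B_i$ is maximal. As in \cite[Theorem 3.15]{voet2025identifying}, its prime factorizations therefore correspond to the $M(b_i)$ orderings of the $\Omega(b_i)$ prime divisors of $b_i$. This proves the three statements.
\end{proof}

Voet and De Novellis remark that they know of no real network with several factorizations. The following corollary offers a partial explanation.

\begin{corollary}
Let $G$ be a connected undirected graph with at least two vertices, possibly with loops, in which no two vertices have the same set of neighbors. For any numbering of the vertices, the adjacency matrix of $G$ has exactly one prime factorization.
\end{corollary}
\begin{proof}
The adjacency matrix $A$ has no zero row or column and is thus nondegenerate. If it had several prime factorizations, Theorem \ref{th: count} would give $A=U\otimes B\otimes V$, where $U$ and $V$ may have size $1$ and $B$ is $\bm1\bm1^T$, $I_b$ or $K_b$, of a size $b$ that is not a prime power. In particular, $b\geq6$. In the first case, $A$ has two equal rows. In the other two, label the vertices by triples $(u,k,v)$ according to this product. The set $\{k,b-1-k\}$ is constant along edges, so $G$ is disconnected.
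\end{proof}

\subsection{Lengths of prime factorizations}
Without the assumption of nondegeneracy, the lengths can be prescribed freely. The next theorem is an analogue of a result of Kainrath \cite{kainrath1999factorization} for Krull monoids with infinite class group and prime divisors in every class, although the construction is unrelated.

\begin{theorem}
\label{th: lengths}
For every finite nonempty set $\Lambda\subset\{2,3,\dots\}$, there is a binary matrix with exactly two nonzero entries for which the set of lengths of prime factorizations is $\Lambda$.
\end{theorem}
\begin{proof}
For $1\leq t<n$, consider the matrix $A=\be_0\be_0^T+\be_1\be_t^T$ of size $n$. Its nonzero $d$-blocks are proportional exactly when the two entries lie in one block, that is $d>t$, or occupy the same position in two blocks, that is $d=1$. Hence
\begin{equation}
\label{eq: threshold}
\cL(A)=\{n\}\cup\mathcal D, \qquad \mathcal D=\{l \colon l\mid n,\ n/l>t\}.
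\end{equation}
The set $\mathcal D$ is closed under taking divisors. A chain that cannot be refined therefore climbs by prime steps to an element $l$ with no proper multiple in $\mathcal D$, and then jumps to $n$. The lengths of the prime factorizations are the numbers $\Omega(l)+1$ for these elements $l$.

Write $\max\Lambda=k+1$ and $\Lambda'=\Lambda\setminus\{k+1\}$. If $\Lambda'$ is empty, take $n=2^{k+1}$ and $t=1$. Otherwise, Bertrand's postulate provides for each $\ell\in\Lambda'$ a prime $p_\ell$ with
\begin{equation*}
2^{2k-\ell+1}<p_\ell<2^{2k-\ell+2}.
\end{equation*}
These primes are distinct and exceed $2^{k+1}$, since $\ell\leq k$. Set $n=2^k\prod_{\ell\in\Lambda'}p_\ell$ and $t=\lfloor n/4^k\rfloor$. Then $1\leq t<n$, and $\mathcal D$ consists of the divisors of $n$ smaller than $4^k$. No such divisor contains two of the primes $p_\ell$, and
\begin{equation*}
\mathcal D=\{2^i \colon 0\leq i\leq k\}\cup\{2^ip_\ell \colon \ell\in\Lambda',\ 0\leq i\leq\ell-2\}.
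\end{equation*}
As $\ell-2<k$, the elements with no proper multiple in $\mathcal D$ are $2^k$ and the numbers $2^{\ell-2}p_\ell$. They give the lengths $k+1$ and $\ell\in\Lambda'$, respectively.
\end{proof}

Two entries are needed in general, since a matrix with one nonzero entry is maximal and has only the length $\Omega(n)$.

\begin{example}
For $\Lambda=\{2,4\}$, we have $k=3$ and may take $p_2=37$, $n=296$ and $t=4$. By \eqref{eq: threshold}, $\cL(A)=\{1,2,4,8,37,296\}$. The only prime factorizations have sizes $(37,8)$ and $(2,2,2,37)$.
\end{example}

\section{Conclusion}
\label{se: conclusion}
We have shown that the Kronecker factorizations of a nonzero matrix into square factors are all governed by one canonical factorization: each left factor differs from an initial part of it by a single elementary matrix. This result led to a classification of the maximal matrices and, for binary matrices, to a description of the decomposition graph by $O(\log n)$ integers. The prime factorizations of a nondegenerate matrix have a common length and are counted by a product of multinomial coefficients, whereas matrices with two nonzero entries already realize every finite nonempty set of lengths greater than one.

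The canonical factorization is defined from the set of left indices, and we have not given a way of finding it that is faster than testing all divisors. Whether it can be computed in time linear in the number of nonzero entries is a natural question. Rectangular factors also remain to be treated. They require further exceptional families, since $\bm u\otimes\bv^T=\bv^T\otimes\bm u$ for arbitrary vectors $\bm u$ and $\bv$.

\end{document}
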